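# Cheaper to Beat than to Evaluate: Minimax Offline Reinforcement Learning with Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the actions in an offline dataset are misrecorded, policy values can still be identified by using the reward and the next state as proxies. We determine how much data is then needed to learn a good policy. Let $H$ be the effective horizon, $C$ the single-policy concentrability, $\tau$ the misclassification rate, and $\zeta$ the total variation distance between the logged laws of the current and next states. For a fixed number of actions and fixed proxy strength, the minimax sample complexity at small accuracy $\varepsilon$ is, up to logarithms,
$$|\mathcal S|H^3\{C+\tau C^2(1+\zeta H)\}/\varepsilon^2 .$$
A polynomial-time algorithm, CLIMB (**C**ertified **L**ower **I**terates from **M**isrecorded **B**ehavior), attains it. For stationary data, or trajectories of length at least $H$, hidden actions therefore leave the usual $H^3$ dependence intact. In contrast, evaluating one given policy needs order $\tau C^2H^4/\varepsilon^2$ transitions, even from a stationary four-state chain. Learning an optimal policy can thus be cheaper than evaluating a fixed one by a factor of $H$. We also obtain the $H^3$ learning rate on general state spaces.

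## 1 Introduction

Offline reinforcement learning (RL) uses logged decisions for two tasks. Off-policy evaluation (OPE) estimates the value of a given policy (Kallus and Uehara, 2022), and policy learning seeks a policy of nearly maximal value. With correctly recorded actions, the tabular theory is essentially complete. Under the single-policy coverage condition of Rashidinejad et al. (2021), learning needs order $|\mathcal S|CH^3/\varepsilon^2$ transitions (Li et al., 2024). Evaluation has the same cubic dependence on the horizon.

In health records, however, the charted treatment may differ from the one delivered. Identification under such misclassification has a long history (Mahajan, 2006; Hu, 2008; Allman et al., 2009), and Zhou and Tchetgen Tchetgen (2024) developed semiparametric theory for a single hidden treatment. Schur (2026) identifies latent actions from variation across demonstrators.

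Our starting point is Bian, Zhou and Cui (2026), who formulated OPE with hidden actions. They identify the policy value from the recorded action, the reward and the next state. Their estimator, LURE, is asymptotically normal provided that its latent nuisance functions are estimated fast enough. Their analysis does not address policy learning, lower bounds, or dependence on the horizon.

We ask whether an optimal policy can be learned in their model, and what the loss of the true actions costs. The table gives the main cases of the answer, up to logarithms.

| Task | Data | Sample complexity $\times\,\varepsilon^2$ |
|---|---|---|
| Learning | stationary, or trajectories of length $T\ge H$ | $\lvert\mathcal S\rvert(CH^3+\tau C^2H^3)$ |
| Learning | independent transitions from an arbitrary law | $\lvert\mathcal S\rvert(CH^3+\tau C^2H^4)$ |
| Evaluation, fixed $\lvert\mathcal S\rvert$ | either | $CH^3+\tau C^2H^4$ |

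At $\tau=0$ the rows have the same dependence on $C$ and $H$. Misclassification squares the cost of poor coverage and separates learning from evaluation. It also makes trajectories more informative than isolated transitions with the same coverage. An advantage of trajectories is known under linear function approximation (Tkachuk et al., 2024), but here it arises with four states.

The separation has a short explanation. Misclassification mixes transitions made by other actions into every estimate. The relevant noise is therefore the one-step change of the value function under the *behavior* policy. For a general target policy, its mean square can be of order $H^2$. The optimal value function is different, because no action raises it by more than one in expectation. In a stationary log, downward drift must balance upward drift, and this forces the mean square to be $O(H)$.

***Challenges and contributions.*** There are two obstacles to using this fact. First, under single-policy coverage an optimal action may be so rare that its latent parameters cannot be estimated. We avoid estimating them, and instead certify lower bounds on action values by linear programming. Second, correcting for misclassification gives some transitions negative weight. The empirical Bellman operator then need not be monotone or contractive, so the leave-one-out analysis of Li et al. (2024) does not apply. We use fresh data for each increment of a value iteration, and show that the variance bound above holds for these increments at every time scale. We then prove lower bounds that match in $|\mathcal S|,H,C,\tau,\zeta$ and $\varepsilon$ simultaneously.

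Several tools are borrowed. Monotone value iteration with capped increments comes from Sidford et al. (2018) and Jin et al. (2024). A dyadic decomposition of value iterates appears, for observed actions, in arXiv:2612.20059. Our variance lemma belongs to the family of total-variance bounds (Azar et al., 2013; Zhang et al., 2021). To our knowledge, the certificate, the minimax rates and the separation of learning from evaluation under hidden actions are new.

***Organization.*** Section 2 fixes notation. Section 3 gives the model and the certificate, and Section 4 describes CLIMB. Section 5 states the bounds, and Section 6 discusses their limits. The Appendix contains the proofs.

## 2 Preliminaries

Consider a time-homogeneous Markov decision process with state space $\mathcal S$, a set of $K\ge2$ actions, rewards in $[0,1]$, and discount factor $\gamma$. Put $H=1/(1-\gamma)$. The state space is finite except in Theorem 4. Write
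$$\theta_R(s,a)=\mathbb E[R\mid s,a],\qquad \mathcal Mf(s,a)=\mathbb E[f(S')\mid s,a],\qquad g(s,\pi)=\sum_a\pi(a\mid s)g(s,a).$$
A stationary policy $\pi$ has value function $V^\pi$ and value $V(\pi)=\mathbb E_{p_e}V^\pi(S)$, where $p_e$ is known. Its normalized discounted state–action visitation from $p_e$ is $p^\pi$. Stars denote optimal policies and value functions.

The data are $N\ge2$ independent trajectories of $T\ge1$ transitions each, and $n=NT$. They start from a common unknown law and follow an unknown behavior policy $b(a\mid s)$. No mixing is assumed. Define
$$p^b(s,a)=\frac1T\sum_{t=1}^T\Pr(S_t=s,A_t=a)=p^b(s)b(a\mid s),\qquad C^\pi=\max_{s,a}\frac{p^\pi(s,a)}{p^b(s,a)},$$
with $0/0=0$.

For a law $\nu$ of $(S,A)$, the *imbalance* $\zeta(\nu)$ is the total variation distance between the laws of $S$ and $S'$. Write $\zeta=\zeta(p^b)$. Telescoping gives
$$\zeta\le1/T,\qquad \zeta(p^\pi)\le1/H. \tag{1}$$
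A stationary log has $\zeta=0$. Independent transitions from an arbitrary law correspond to $T=1$ and $\zeta\le1$.

## 3 Certifying an Unobserved Action

We observe $O=(S,\widetilde A,R,S')$, where $\widetilde A$ is a surrogate for the hidden action $A$. Given $(S,A)$, the triple $(\widetilde A,R,S')$ has a time-invariant law and is independent of the past. Call $a$ *logged* at $s$ if $b(a\mid s)>0$.

**Assumption 1.**

(i) (Conditional independence) $\widetilde A$, $R$ and $S'$ are mutually independent given $(S,A)$.

(ii) (Surrogate) $\Pr(\widetilde A\ne a\mid s,a)\le\tau$ for all $(s,a)$, where $\tau<1/2$ is known.

(iii) (Relevance) For each $X\in\{R,S'\}$ there is a known feature map $\phi_X$ into $[-1,1]^d$ with the following property. For every $s$ and logged $a$, some $v\in\mathbb R^d$ with $\|v\|_1\le B$ satisfies $\mathbb E[v^\top\phi_X(X)\mid s,a']=\mathbf 1(a'=a)$ for all logged $a'$.

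Part (i) is the model of Bian et al. (2026). Part (ii) strengthens their labeling condition, but the misclassification probabilities remain unknown and may depend on the state. For binary actions they assume that the conditional means of $R$, and of a feature $l(S')$ that we scale to $[0,1]$, differ between actions by at least $c$. This implies (iii) with $\phi_R=(1,R)$, $\phi_{S'}=(1,l(S'))$ and $B=2/c$.

Put $\kappa=\tau/(1-\tau)$ and
$$\mathcal U_a=\{u\in\mathbb R^K:\ u(a)=1,\ |u(j)|\le\kappa\text{ for }j\ne a\}.$$
Fix $(s,a)$. Let $(Y,Z)$ be either $(R,\phi_{S'}(S'))$, or $(f(S'),\phi_R(R))$ for some function $f$. With $x_\pm=\max(\pm x,0)$, define for each level $q$
$$\Phi(q)=\min_{u\in\mathcal U_a,\ \lambda\in[0,1]}\Big\|\mathbb E\big[u(\widetilde A)\,Z\,\{(Y-q)_+-\lambda(Y-q)_-\}\mid S=s\big]\Big\|_\infty. \tag{2}$$
This depends only on the observed law. For fixed $\lambda$, the minimization is a linear program.

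**Theorem 1 (Certificate).** *Let $y=\mathbb E[Y\mid s,a]$. Under Assumption 1(i)–(ii), $\Phi(q)=0$ whenever $y\le q$. If (iii) also holds, then for $y>q$,*
$$\Phi(q)\ge(1-2\tau)\,b(a\mid s)\,(y-q)/B.$$

A positive value of $\Phi(q)$ thus proves that $y>q$. As in the test inversion of Anderson and Rubin (1949), validity does not require relevance.

The asymmetric residual in (2) is that of an expectile (Newey and Powell, 1987). It lets us exclude all means below $q$ using residuals no larger than $|Y-q|$. Testing each smaller mean separately would involve residuals of order $H$.

## 4 Estimation Procedure

CLIMB starts from $V_0=V_1=0$ and builds $V_1\le V_2\le\dots\le V_{J+1}\le H$, raising each coordinate by at most one per round. Here $J$ is the smallest power of two with $J\ge H\log(2n)$. For a failure probability $\delta$, let $\iota=\lceil c_0\log(n|\mathcal S|KdH/\delta)\rceil$, where $c_0$ is a large absolute constant.

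***Sample pools.*** We adapt the two-fold subsampling of Li et al. (2024). Let $n_1(s)$ count the transitions out of $s$ in the first $\lfloor N/2\rfloor$ trajectories, and put
$$m=m(s)=\lfloor\{n_1(s)-9T\iota\}/(21K\iota)\rfloor .$$
Call $s$ *active* if $m\ge1$. For each active $s$, take the first $7K\iota m$ transitions out of $s$ in the next $\lfloor N/2\rfloor$ trajectories. If there are too few, stop with an arbitrary output. Cut these transitions into $K$ consecutive pools of equal size, and assign one pool to each label $j$.

***Moments.*** Fix an active $s$ and let $Y_k=\gamma V_k(S')-V_k(s)$. The *levels* are the multiples of $1/n$ in $[-1,1]$. For $k\ge1$, let $g_k(O)$ be the vector that lists
$$\phi_R(R)(Y_k-q)_\pm\quad\text{and}\quad\phi_{S'}(S')(R-q)_\pm$$
over all levels $q$. Set $g_0=0$. We need to estimate $M_j=\mathbb E[\mathbf 1(\widetilde A=j)g_k\mid s]$ in each round $k$. In such expectations, the iterates are treated as fixed functions.

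A *dyadic interval* is a set $I=(k,k']\subseteq(0,J]$ whose length $|I|$ is a power of two dividing $k$. Put
$$U_I=V_{k'}-V_k,\qquad F_I=|U_I(S')-U_I(S)|+2 .$$
Since $0\le U_I\le\min(|I|,H)$ and $(1-\gamma)H=1$,
$$\|g_{k'}-g_k\|_\infty\le F_I\le3|I|. \tag{3}$$

In round $k'$ we estimate $\mathbb E[\mathbf 1(\widetilde A=j)(g_{k'}-g_k)\mid s]$ from pool $j$. If $m|I|<J$, the estimate is zero. Otherwise, with $p_I=\lceil m|I|/J\rceil$, we take three steps.

1. Average $\mathbf 1(\widetilde A=j)F_I^2$ over $p_I$ unread transitions. Let $\widehat w_I$ be twice this average plus $36|I|J\iota/m$.
2. Add $\widehat w_I$ to a running total $\widehat W_j$, which starts at zero.
3. Take as the estimate the average of $\mathbf 1(\widetilde A=j)(g_{k'}-g_k)$ over $\lceil m\widehat w_I/\widehat W_j\rceil+p_I$ further unread transitions.

In round $k$, let $\widehat M_j$ be the sum of these estimates over the binary decomposition of $(0,k]$. Its confidence radius is
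$$\rho_j=\iota\Big\{\sqrt{2\iota\widehat W_j/m}+4\iota J/m\Big\}.$$

***Certification.*** The expectation in (2) is linear in the $M_j$. Define $\widehat\Phi(q)$ by substituting $\widehat M_j$ and restricting $\lambda$ to multiples of $1/n$. A level $q$ is *certified* for action $a$ if
$$\widehat\Phi(q)>\xi(s,a):=3\rho_a+2\kappa\sum_{j\ne a}\rho_j .$$

**Algorithm 1 (CLIMB).** Start from any deterministic policy $\widehat\pi$. For $k=1,\dots,J$, do the following at each active state $s$.

1. Process the dyadic intervals ending at $k$, and form $\widehat M_j$ and $\rho_j$.
2. For each $a$, let $\underline y(a)$ be the largest level certified for $Y_k$, with $\max\emptyset=-\infty$. Let $\underline r(a)$ be the larger of zero and the largest level certified for $R$.
3. Let $x=\max_a\{\underline r(a)+\underline y(a)\}$. If $x>0$, set $V_{k+1}(s)=\min\{V_k(s)+x,\ V_k(s)+1,\ H\}$ and let $\widehat\pi(s)$ be a maximizing action.

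In all other cases, $V_{k+1}(s)=V_k(s)$. Output $\widehat\pi$ and $\widehat V=\mathbb E_{p_e}V_{J+1}(S)$.

The running time is polynomial in $n,|\mathcal S|,K,d$ and $H$. The algorithm uses $\tau$, but not $B$, $C^\pi$, $\zeta$ or $b$. To *evaluate* a deterministic policy $\pi$, we start from $\widehat\pi=\pi$ and allow only $a=\pi(s)$ in step 3.

## 5 Theory

In Theorem 2 and its proof, $\lesssim$ hides a factor polynomial in $K$, $B$, $(1-2\tau)^{-1}$ and $\iota$.

**Theorem 2 (Upper bounds).** *Suppose that Assumption 1 holds.*

*(a) With probability at least $1-\delta$, CLIMB satisfies $\widehat V\le V(\widehat\pi)$ and, simultaneously for every stationary policy $\pi$ with $C^\pi<\infty$,*
$$V(\pi)-\widehat V\lesssim\sqrt{\frac{|\mathcal S|H^3\{C^\pi+\tau(C^\pi)^2(1+\zeta H)\}}{n}}+\frac{|\mathcal S|C^\pi H^2}{N}.$$

*(b) For a deterministic $\pi$ with $C^\pi<\infty$, the evaluation version satisfies, with probability at least $1-\delta$,*
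$$0\le V(\pi)-\widehat V\lesssim\sqrt{\frac{|\mathcal S|\{C^\pi H^3+\tau(C^\pi)^2H^4\}}{n}}+\frac{|\mathcal S|C^\pi H^2}{N}.$$

The learned policy competes with every covered policy and comes with a valid lower bound on its own value. The theorem assumes no lower bound on propensities and no convergence rates for nuisance estimators.

For the lower bounds, fix the state space, $K,H,C,\tau,N,T$ and $\zeta\in[0,1/T]$. Consider the models that satisfy Assumption 1 with $d=2$ and $B=16$ and have imbalance at most $\zeta$. For learning we require $C^{\pi^*}\le C$, and for evaluation we require $C^\pi\le C$.

**Theorem 3 (Lower bounds).** *Let $|\mathcal S|\ge4$, $H\ge16$, $C\ge20$ and $0\le\tau<1/2$. There is an absolute constant $c>0$ such that the following hold for suitable $p_e$ and features.*

*(a) Every learning procedure has, in some such model,*
$$\mathbb E\{V(\pi^*)-V(\widehat\pi)\}\ge c\min\Bigg\{H,\sqrt{\frac{|\mathcal S|H^3\{C+\tau C^2(1+\zeta H)\}}{n}}\Bigg\}.$$

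*(b) For the policy $\pi$ that always takes action 1, every estimator has, in some such model with four reachable states and $\zeta=0$,*
$$\mathbb E|\widehat V-V(\pi)|\ge c\min\Bigg\{H,\sqrt{\frac{CH^3+\tau C^2H^4}{n}}\Bigg\}.$$

*Both bounds hold even if $b$ and the misclassification probabilities are known.*

The binary models used in the proof satisfy the identification and separation assumptions of Bian et al. (2026). Part (b) therefore applies to LURE as well.

**Corollary 1 (Minimax sample complexity).** *In the setting of Theorem 3, fix $K$, keep $\tau$ bounded away from $1/2$, and let $\varepsilon\le c'H/T$ for a small absolute constant $c'$. Up to logarithmic factors, the number of transitions that is necessary and sufficient for expected regret $\varepsilon$ is*
$$\frac{|\mathcal S|H^3}{\varepsilon^2}\{C+\tau C^2(1+\zeta H)\}.$$
*For fixed $|\mathcal S|$, the corresponding number for evaluating a deterministic policy is $(CH^3+\tau C^2H^4)/\varepsilon^2$, whatever the value of $\zeta$.*

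Take $|\mathcal S|$, $C$ and $\tau>0$ fixed, and a stationary log. About $H^3/\varepsilon^2$ transitions then yield a policy whose value is at least $V(\pi)-\varepsilon$. Estimating $V(\pi)$ itself to within $\varepsilon$ can take $H$ times as many.

***General state spaces.*** The $H^3$ rate also holds beyond finite models. Let $\mathcal S$ be arbitrary, let the actions be $\{0,1\}$, and let $T=1$. An example is a sample of independent transitions from the stationary law of $b$.

Following Bian et al. (2026), write $\theta_{\widetilde A}(s,a)=\mathbb E[\widetilde A\mid s,a]$ and $\theta_{S'}(s,a)=\mathbb E[l(S')\mid s,a]$ for a known $[0,1]$-valued $l$. For a function $Q$, let $V_Q=\max_aQ(\cdot,a)$ and let $\pi_Q$ be a greedy policy.

**Assumption 2.** Assumption 1(i) holds, and $b(a\mid s)\ge c_1$ for a known $c_1>0$. Three finite classes are given.

(i) $\Theta$ consists of triples of $[0,1]$-valued functions and contains the true $(\theta_{\widetilde A},\theta_R,\theta_{S'})$. Every member has $\theta_{\widetilde A}(s,0)\le\frac12-c_1$ and $\theta_{\widetilde A}(s,1)\ge\frac12+c_1$. Its other two components differ between actions by at least $c_1$ at every state.

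(ii) $\mathcal Q$ consists of $[0,H]$-valued functions and contains $Q^*$.

(iii) $\Omega$ consists of $[0,C]$-valued functions and contains $dp^{\pi_Q}/dp^b$ for every $Q\in\mathcal Q$.

For $\vartheta,\vartheta'\in\Theta$, put
$$\alpha_a=\frac{\widetilde A-\vartheta_{\widetilde A}(S,1-a)}{\vartheta'_{\widetilde A}(S,a)-\vartheta_{\widetilde A}(S,1-a)},\qquad\beta_a^R=\frac{R-\vartheta'_R(S,1-a)}{\vartheta'_R(S,a)-\vartheta'_R(S,1-a)}.$$
Define $\beta_a^{S'}$ like $\beta_a^R$, with $l(S')$ and $\vartheta'_{S'}$. Let
$$\Psi=\sum_a\omega(S,a)\,\alpha_a\Big[\beta^{S'}_a\{R-\vartheta_R(S,a)\}+\beta^R_a\{\vartheta_R(S,a)+\gamma V_Q(S')-Q(S,a)\}\Big].$$
This is the correction term of LURE, with its factors divided between a learner $(Q,\vartheta)$ and a discriminator $(\omega,\vartheta')$. We use it in the minimax scheme of Xie and Jiang (2020). Set
$$F_Q=1+\sum_a|\gamma V_Q(S')-Q(S,a)|,\qquad\iota'=\log(4|\mathcal Q||\Theta|^2|\Omega|/\delta),$$
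$$\operatorname{pen}(Q)=c_2C\Big\{\sqrt{\iota'\,\mathbb P_nF_Q^2/n}+H\iota'/n\Big\},$$
where $\mathbb P_n$ is the sample mean and $c_2$ is a large constant depending only on $c_1$. Let $(\widehat Q,\widehat\vartheta)$ minimize $\max_{\omega,\vartheta'}|\mathbb P_n\Psi|+\operatorname{pen}(Q)$.

**Theorem 4 (General state spaces).** *Under Assumption 2, with probability at least $1-\delta$,*
$$V(\pi^*)-V(\pi_{\widehat Q})\le c_3C\Big\{\sqrt{H^3(1+\zeta H)\iota'/n}+H^2\iota'/n\Big\},$$
*where $c_3$ depends only on $c_1$.*

## 6 Discussion

With hidden actions, the precision of off-policy evaluation is a poor guide to what can be learned. A log may be too small to estimate the value of a policy, yet large enough to match that policy.

Independence of the reward and next state can be dropped when there is a second record $X$ of the action. Suppose that $\widetilde A$, $X$ and $(R,S')$ are mutually independent given $(S,A)$, and that $X$ satisfies Assumption 1(iii). Taking $Z=\phi_X(X)$ in both tests leaves the proofs of Theorems 1 and 2 unchanged. This covers rewards computed from the next state.

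The results have four limits. We have not optimized the dependence on $K$, $B$ or $1-2\tau$. The evaluation bounds differ by a factor $|\mathcal S|$ in sample size. The learning bounds are shown to match only for $\varepsilon\le c'H/T$, which is the full range, up to a constant, when $T=1$. Finally, Theorem 4 needs stronger coverage than Theorem 2, and we make no computational claim for it.

## Appendix A: Auxiliary Results and Proofs

### A.1 Lemmas

We use two forms of Bernstein's inequality for the mean $\bar X$ of $p$ independent copies of $X$. Each holds with probability at least $1-2e^{-\iota}$:
$$|\bar X-\mathbb EX|\le\sqrt{2\iota\,\mathbb EX^2/p}+4L\iota/(3p)\qquad\text{if }|X|\le L, \tag{4}$$
$$|\bar X-\mathbb EX|\le\mathbb EX/2+2L\iota/p\qquad\text{if }0\le X\le L. \tag{5}$$
For large $c_0$ we have $\log_2(2J)\le\iota$. The dyadic intervals then have total length at most $\iota J$, and each binary decomposition has at most $\iota$ terms.

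**Lemma 1 (Bounded upward drift gives small variation).** *Let $f,f':\mathcal S\to[0,H]$ satisfy $\mathbb E_\nu(\mathcal Mf-f)_+\le x$ and $\mathbb E_\nu(\mathcal Mf'-f')_+\le x$. If $U=f'-f$ takes values in $[0,\ell]$, then*
$$\mathbb E_\nu\{U(S')-U(S)\}^2\le\ell\{8x+5\zeta(\nu)H\}.$$

*Proof.* We may assume $\ell\le H$. Since $|\mathbb E_\nu(\mathcal Mf-f)|\le\zeta(\nu)H$ and $|t|=2t_+-t$,
$$\mathbb E_\nu|\mathcal Mf-f|\le2x+\zeta(\nu)H.$$
The same holds for $f'$. Therefore
$$\begin{aligned}\mathbb E_\nu\{U(S')-U(S)\}^2&=\mathbb E_\nu\{U(S')^2-U(S)^2\}-2\,\mathbb E_\nu[U(S)\{\mathcal MU(S,A)-U(S)\}]\\&\le\zeta(\nu)\ell^2+2\ell\{4x+2\zeta(\nu)H\}.\qquad\square\end{aligned}$$

Call $s$ *heavy* if $Np^b(s)\ge252K\iota$. Define
$$W(s,a)=\sum_I\mathbb E[F_I^2\mid s,a],\qquad W_j(s)=\sum_I\mathbb E[\mathbf 1(\widetilde A=j)F_I^2\mid s],$$
where the sums run over all dyadic intervals.

**Lemma 2 (Accuracy of the moments).** *With probability at least $1-\delta$, the algorithm does not run out of data, and the following hold.*

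*(a) Every heavy state is active and has $m(s)\ge np^b(s)/(504K\iota)$.*

*(b) At every active state, in every round, and for every $j$,*
$$\|\widehat M_j-M_j\|_\infty\le\rho_j\lesssim\sqrt{W_j(s)/m}+H/m.$$

*Proof.* **Step 1: Counts.** Let $n_2(s)$ be the count in the second group of trajectories. Both counts have mean $\mu_s=\lfloor N/2\rfloor Tp^b(s)\ge np^b(s)/3$. By (5) with $L=T$, with probability at least $1-\delta/2$,
$$\mu_s/2-2T\iota\le n_i(s)\le3\mu_s/2+2T\iota\qquad(i=1,2;\ s\in\mathcal S).$$
On this event $7K\iota m\le\{n_1(s)-9T\iota\}/3\le n_2(s)$, so the pools can be filled. For heavy $s$ we also get $n_1(s)-9T\iota\ge np^b(s)/12\ge21K\iota$, which gives (a).

**Step 2: The pools suffice.** Fix a pool. Each sampled interval has $1\le p_I\le2m|I|/J$, so $\sum_I(2p_I+1)\le6m\iota$. By (3),
$$36J\iota/m\le\widehat w_I\le(36J\iota/m)(m+1)|I|.$$
Comparing with an integral, the sum of the ratios $\widehat w_I/\widehat W_j$ is at most $1+\log\{(m+1)J\log_2(2J)\}\le\iota$. At most $7m\iota$ transitions are therefore read.

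**Step 3: Independence.** For each $s$, draw an independent infinite list of i.i.d. transitions out of $s$. Generate the second group of trajectories in order, using the next entry of list $s$ at each visit to $s$. This gives the correct law.

Consider the algorithm that fills its pools directly from the starts of these lists. It agrees with CLIMB on the event of Step 1, so it suffices to analyze it, without conditioning on that event. Given the first group of trajectories and all entries already read, the size of the next batch and the function averaged over it are fixed. The entries of that batch are i.i.d.

**Step 4: Concentration.** Let $w_I=\mathbb E[\mathbf 1(\widetilde A=j)F_I^2\mid s]$. By (5) with $L=9|I|^2$,
$$w_I\le\widehat w_I\le3w_I+72|I|J\iota/m.$$
By (3) and (4), each coordinate of the estimate for $I$ then has error at most $\sqrt{2\iota\widehat W_j/m}+4\iota J/m$. An unsampled interval has error at most $3|I|<3J/m$.

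We have used $O(|\mathcal S|KJdn)$ inequalities, so all hold with probability at least $1-\delta/2$. The total $\widehat W_j$ never decreases. Summing over a binary decomposition thus gives the first inequality in (b). The second follows from $\widehat W_j\le3W_j(s)+72\iota^2J^2/m$. $\square$

### A.2 Proof of Theorem 1

Write $Y_\lambda=(Y-q)_+-\lambda(Y-q)_-$. By conditional independence, the vector in (2) equals
$$\sum_{a'}b(a'\mid s)\,\mathbb E[u(\widetilde A)\mid s,a']\;\mathbb E[Y_\lambda\mid s,a']\;\mathbb E[Z\mid s,a']. \tag{6}$$

Suppose that $y\le q$. Let $t_{ja'}=\Pr(\widetilde A=j\mid s,a')$. Consider the map that keeps $u(a)=1$ and, for $a'\ne a$, replaces $u(a')$ by
$$-\sum_{j\ne a'}t_{ja'}u(j)/t_{a'a'}.$$
By Assumption 1(ii), it maps $\mathcal U_a$ into itself and is a sup-norm contraction with modulus $\kappa<1$. Its fixed point satisfies $\mathbb E[u(\widetilde A)\mid s,a']=0$ for all $a'\ne a$.

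Since $y\le q$, we have $\mathbb E[(Y-q)_+\mid s,a]\le\mathbb E[(Y-q)_-\mid s,a]$. Some $\lambda\in[0,1]$ therefore gives $\mathbb E[Y_\lambda\mid s,a]=0$. For this pair $(u,\lambda)$, every term of (6) vanishes.

Now suppose that $y>q$ and that $a$ is logged, since the claim is trivial for other actions. Every $u\in\mathcal U_a$ satisfies
$$\mathbb E[u(\widetilde A)\mid s,a]\ge1-\tau-\tau\kappa\ge1-2\tau,$$
and every $\lambda\in[0,1]$ satisfies $Y_\lambda\ge Y-q$. Take the inner product of (6) with the vector $v$ from Assumption 1(iii). Only the term $a'=a$ remains, and it is at least $b(a\mid s)(1-2\tau)(y-q)$. The bound follows from $\|v\|_1\le B$. $\square$

### A.3 Proof of Theorem 2

We work on the event of Lemma 2. Define the Bellman residual
$$D_k(s,a)=\theta_R(s,a)+\gamma\mathcal MV_k(s,a)-V_k(s)\le H.$$
For heavy $s$ and logged $a$, let
$$e(s,a)=\frac{8B\,\bar\xi(s,a)}{(1-2\tau)\,b(a\mid s)},$$
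where $\bar\xi$ is the threshold in the last round, and hence the largest one. For all other pairs, let $e(s,a)=H$.

**Step 1: The output is a lower bound.** Substituting $\widehat M_j$ changes the norm in (2) by at most $\xi-\rho_a$, uniformly in $u$ and $\lambda$. Rounding $\lambda$ changes the population norm by at most $(H+1)/n\le\rho_a$. By Theorem 1, no level $q\ge y$ is certified. Hence $\underline r(a)+\underline y(a)\le D_k(s,a)$.

In particular $V_k(s)+x\le1+\gamma H=H$, so the truncation at $H$ has no effect. The iterates increase, so induction on $k$ gives
$$V_k(s)\le\theta_R(s,\widehat\pi(s))+\gamma\mathcal MV_k(s,\widehat\pi(s))$$
for the current policy $\widehat\pi$. Iterating this inequality yields $V_{J+1}\le V^{\widehat\pi}$.

**Step 2: Progress in each round.** We claim that, for all $(s,a)$,
$$V_{k+1}(s)-V_k(s)\ge\min\{1,\ D_k(s,a)-e(s,a)\}. \tag{7}$$
This is trivial unless $D_k>e$. In that case $s$ is heavy and $a$ is logged.

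By Theorem 1, any level $q<y-e/4$ has $\Phi(q)>2\bar\xi$. It therefore has $\widehat\Phi(q)>\xi$ and is certified. The spacing of the levels is $1/n\le e/4$, so $\underline r(a)\ge\theta_R-e/2$.

For $Y_k$, the mean is $y=D_k-\theta_R>e-1$. Some level thus lies below $y-e/4$, and $\underline y(a)\ge\min\{1,y-e/2\}$. Since $\underline r(a)\ge0$, adding the two bounds proves (7).

**Step 3: Reduction to an average error.** Let $\bar V$ be the value function of $\pi$ for the reward $\theta_R-e$, and put $G_k=\bar V-V_k$. Then
$$(D_k-e)(s,\pi)=G_k(s)-\gamma\mathcal MG_k(s,\pi).$$
Maximize (7) over $a$, and bound the maximum of $D_k-e$ below by its average under $\pi$. This gives
$$G_{k+1}(s)\le\max\{G_k(s)-1,\ \gamma\mathcal MG_k(s,\pi)\}.$$
We have $G_1\le H$ and $\gamma^{k-1}H-1\le\gamma^kH$. By induction, $G_{J+1}\le\gamma^JH\le H/n$. Consequently
$$V(\pi)-\widehat V\le H\,\mathbb E_{p^\pi}e+H/n. \tag{8}$$

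**Step 4: The errors control the variation.** The iterates rise by at most one per round. Hence (7) implies $D_{k+1}\le\max\{D_k-1,e\}+\gamma$. Since $D_1\le1$, we get $D_k\le1+e$ for all $k\ge1$. Thus
$$\mathcal MV_k(s,a)-V_k(s)\le2+e(s,a)\qquad\text{for all }k\ge0\text{ and all }(s,a). \tag{9}$$
This holds for *every action*, because the algorithm maximizes over actions. Apply Lemma 1 to each $U_I$ with $\ell=|I|$ and sum over $I$. For every law $\nu$ we obtain
$$\mathbb E_\nu W\lesssim H\{1+\mathbb E_\nu e+\zeta(\nu)H\}. \tag{10}$$

**Step 5: The variation controls the errors.** Recall that $W(s,b)=\sum_{a'}b(a'\mid s)W(s,a')$. By Assumption 1(i)–(ii),
$$W_a(s)\le b(a\mid s)W(s,a)+\tau W(s,b),\qquad W_j(s)\le W(s,b).$$
Also $\kappa\le2\sqrt\tau$. For heavy $s$ and logged $a$, Lemma 2 therefore gives
$$p^b(s,a)e(s,a)\lesssim\sqrt{\frac{p^b(s,a)W(s,a)}n}+\sqrt{\frac{\tau\,p^b(s)W(s,b)}n}+\frac HN.$$
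This also holds for the remaining pairs, where the left side is at most $252K\iota H/N$.

Let $\nu\le Cp^b$. Multiply by $\nu/p^b$, sum over $(s,a)$, and apply the Cauchy–Schwarz inequality. The result is
$$\mathbb E_\nu e\lesssim\sqrt{\frac{|\mathcal S|C\,\mathbb E_\nu W}n}+C\sqrt{\frac{\tau|\mathcal S|\,\mathbb E_{p^b}W}n}+\frac{|\mathcal S|CH}N. \tag{11}$$

**Step 6: Solving the inequalities.** We may assume $|\mathcal S|H\le N$, because otherwise the asserted bounds exceed $H$.

First take $\nu=p^b$ and $C=1$, and write $z=\mathbb E_{p^b}e$. By (10) and (11), $z\lesssim\sqrt{1+z+\zeta H}$. Hence $z\lesssim1+\zeta H$, and
$$\mathbb E_{p^b}W\lesssim H(1+\zeta H). \tag{12}$$

Next take $\nu=p^\pi$ and $C=C^\pi$, and write $z'=\mathbb E_{p^\pi}e$. By (1) and (10)–(12),
$$z'\lesssim\sqrt{\frac{|\mathcal S|CH(1+z')}n}+C\sqrt{\frac{\tau|\mathcal S|H(1+\zeta H)}n}+\frac{|\mathcal S|CH}N.$$
The arithmetic–geometric mean inequality removes $z'$ from the right side. It adds a term $\lesssim|\mathcal S|CH/n$, which the last term absorbs. Substituting into (8) proves (a).

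In the evaluation version, $\widehat\pi=\pi$ throughout, and (7) and (9) hold for $a=\pi(s)$. This suffices for (8), and for (10) with $\nu=p^\pi$. Inequality (11) is unchanged. In place of (12), use $\mathbb E_{p^b}W\le9\sum_I|I|^2\lesssim H^2$. The same calculation proves (b). $\square$

### A.4 Proof of Theorem 3

**Step 1: The models.** We use actions $0$ and $1$. Any other actions are unlogged copies of action $0$. Let $M=\lfloor|\mathcal S|/4\rfloor$ for part (a) and $M=1$ for part (b). The states are triples
$$(i,x,f)\in\{1,\dots,M\}\times\{\mathrm{up},\mathrm{down}\}\times\{0,1\}.$$
Any remaining states are unreachable copies of one of these.

Put $h=1/H$, $b_1=10/C\le1/2$ and $\eta=\gamma/(2+2\gamma)\in[0.24,0.25]$. Fix $0<\Delta\le h/2$. The models are indexed by $\sigma\in\{-1,1\}^M$, and we write $p_i=h+\sigma_i\Delta$.

Under action $a$, the index $i$ stays fixed and four independent draws are made. The surrogate equals $a$ with probability $1-\tau$, and $1-a$ otherwise. The next flag $f'$ equals $a$ with probability $3/4$. A Bernoulli reward is drawn, and $x$ may switch, as in the following table.

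| $x$ | $a$ | $b(a\mid x)$ | Mean reward | Probability that $x$ switches |
|---|---|---|---|---|
| up | 1 | $b_1$ | $5/8$ | $p_i$ |
| up | 0 | $1-b_1$ | $1/2$ | $(\bar p-b_1p_i)/(1-b_1)$ |
| down | 1 | $1/2$ | $1/2-\eta$ | $4h$ |
| down | 0 | $1/2$ | $1/2$ | $p'$ |

For (a), take $\bar p=2h+\zeta/8$ and $p'=0$. For (b), take $\bar p=1/4$ and $p'=1/2-4h$. In both cases $p_i\le2h\le\bar p\le1/4$, so the switching probability in the second row lies in $[\bar p,1/2]$. Assumption 1 holds with features $(1,R)$ and $(1,f')$ and with $B=16$.

Each trajectory starts by drawing $(i,x)$ uniformly at time $0$ and making one unrecorded step under $b$. Let $p_e$ be uniform on the states with $x=\mathrm{down}$.

**Step 2: Imbalance and coverage.** Under $b$, the coordinate $x$ switches down with probability $\bar p$ and up with probability $2h+p'/2$. Neither depends on $\sigma$. Let $u_t$ be the probability that $x=\mathrm{up}$ at time $t$.

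In (b), $u_t=1/2$ for all $t$, and the log is stationary. In (a), $|u_1-u_0|=\zeta/16$ and later increments are no larger. Thus $|u_t-1/2|\le t\zeta/16\le1/16$ for $t\le T$. The law of $S_{t+1}$ is the image of the law of $(i,x)$ at time $t$ under a fixed kernel. The imbalance is therefore at most $|u_T-u_0|/T\le\zeta$.

In both parts, every reachable state and each $a\in\{0,1\}$ satisfy
$$p^b(s,a)\ge\frac1M\cdot\frac7{16}\cdot\frac14\cdot b_1\ge\frac1{MC}.$$
Since $p^\pi(s,a)\le1/M$, every policy using these two actions has $C^\pi\le C$.

**Step 3: Information.** Changing $\sigma_i$ affects only the transitions out of states $(i,\mathrm{up},f)$. Let $k_a(o)$ be the law of $o=(\widetilde A,R,f')$ there under action $a$. Then
$$k_0\ge\tau\cdot\tfrac45\cdot\tfrac13\,k_1\ge\tau k_1/4.$$
The outcomes $(o,\text{switch})$ and $(o,\text{no switch})$ each change in probability by $2b_1\Delta|k_1-k_0|$. Each has probability at least $(b_1hk_1+\bar pk_0)/2$. The one-step $\chi^2$ divergence is therefore at most
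$$16b_1^2\Delta^2\sum_o\frac{k_1^2+k_0^2}{b_1hk_1+\bar pk_0}\le16b_1^2\Delta^2\Big\{\frac4{b_1h+\tau\bar p}+\frac1{\bar p}\Big\}\le\frac{80b_1^2\Delta^2}{b_1h+\tau\bar p}.$$

Reveal the unrecorded first steps to the learner. The expected number of affected transitions is at most $N(T+1)/M\le2n/M$. Choose
$$\Delta=\min\Bigg\{\frac h2,\ \sqrt{\frac{M(b_1h+\tau\bar p)}{320\,n\,b_1^2}}\Bigg\}.$$
By the chain rule, data laws whose indices differ in one coordinate have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Moreover, for an absolute $c>0$,
$$H^2\Delta\ge c\min\Big\{H,\sqrt{M(CH^3+\tau C^2H^4\bar p)/n}\Big\}. \tag{13}$$

**Step 4: Learning.** In component $i$, consider the policy that takes action $1$ when up and action $a$ when down. Its values do not depend on the flag. The Bellman equations give
$$d_a:=V(\mathrm{up})-V(\mathrm{down})=\frac{1/8+a\eta}{h+\gamma p_i+4a\gamma h}>0.$$
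Action $1$ is greedy when up, because it has the larger reward and the smaller switching probability. When down, the identity $\eta(1+\gamma)=\gamma/2$ gives
$$Q(\mathrm{down},1)-Q(\mathrm{down},0)=-\eta+4\gamma hd_a=\frac{-\sigma_i\eta\gamma\Delta}{h+\gamma p_i+4a\gamma h}.$$
The policy with $a=\mathbf 1(\sigma_i=-1)$ is thus greedy for its own value function, and so is optimal. The denominator is at most $6.5h$. Hence the wrong action when down has $V^*-Q^*\ge H\Delta/32$.

Under any policy $\pi$,
$$p^\pi(i,\mathrm{down},f)\ge\frac h{4M}\sum_{t\ge0}\{\gamma(1-4h)\}^t\ge\frac1{20M}.$$
The identity $V(\pi^*)-V(\pi)=H\,\mathbb E_{p^\pi}(V^*-Q^*)$ now yields
$$V(\pi^*)-V(\widehat\pi)\ge\frac{H^2\Delta}{640M}\sum_{i,f}\widehat\pi(\text{wrong action}\mid i,\mathrm{down},f).$$
Draw $\sigma$ uniformly. By the total variation bound in Step 3, each summand has expectation at least $1/4$. Some $\sigma$ therefore has expected regret at least $H^2\Delta/1280$. Since $\bar pH=2+\zeta H/8$, inequality (13) proves (a).

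**Step 5: Evaluation.** For the policy that always takes action $1$, the formula for $d_1$ remains valid, and
$$V(\pi)=H(1/2-\eta)+4\gamma d_1.$$
The values under $\sigma_1=\pm1$ differ by at least
$$\frac{8\gamma^2(1/8+\eta)\Delta}{(6.5h)^2}\ge\frac{H^2\Delta}{20}.$$
The two data laws are within total variation $1/2$. Under one of them, any estimator thus has expected absolute error at least $H^2\Delta/80$. Inequality (13) with $\bar p=1/4$ proves (b). $\square$

### A.5 Proof of Corollary 1

Necessity follows from Theorem 3 when $c'<c$. For sufficiency, take $\delta=1/n$ in Theorem 2, so that the failure event contributes at most $H/n$. If $n\ge L|\mathcal S|CH^3/\varepsilon^2$, then
$$\frac{|\mathcal S|CH^2}N\le\frac{\varepsilon^2T}{LH}\le\frac\varepsilon L.$$
Multiplying the stated sample sizes by a sufficiently large polylogarithmic factor $L$ therefore makes the expected error at most $\varepsilon$. $\square$

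### A.6 Proof of Theorem 4

Constants in this proof depend only on $c_1$. Let $\theta$ be the true triple, and write $\mathcal TQ=\theta_R+\gamma\mathcal MV_Q$.

**Step 1: Two identities.** Consider the $a$-th term of $\Psi$, and condition on $(S,A)$.

Suppose that $(Q,\vartheta)=(Q^*,\theta)$. If $A=1-a$, then $\alpha_a$ has mean zero and is independent of the other factors. If $A=a$, each residual in braces has mean zero and is independent of its multipliers. Hence $\mathbb E\Psi=0$ for every $(\omega,\vartheta')$.

Suppose instead that $\vartheta'=\theta$. Then $\beta_a^R$ and $\beta_a^{S'}$ have conditional mean $\mathbf 1(A=a)$, and $\alpha_a$ has conditional mean one when $A=a$. Hence $\mathbb E\Psi=\mathbb E_{p^b}[\omega(\mathcal TQ-Q)]$ for every $(Q,\vartheta)$.

**Step 2: Concentration.** We have $F_Q\le3H$ and $|\Psi|=O(CF_Q)$. Apply (4) to $\Psi$ and (5) to $F_Q^2$, with $\iota'$ in place of $\iota$. With probability at least $1-\delta$, uniformly over the classes,
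$$|\mathbb P_n\Psi-\mathbb E\Psi|\le\operatorname{pen}(Q),\qquad\mathbb P_nF_Q^2\le\tfrac32\mathbb EF_Q^2+18H^2\iota'/n.$$
By the first identity, the objective at $(Q^*,\theta)$ is at most $2\operatorname{pen}(Q^*)$. The second identity then gives
$$\max_{\omega\in\Omega}\big|\mathbb E_{p^b}[\omega(\mathcal T\widehat Q-\widehat Q)]\big|\le2\operatorname{pen}(Q^*). \tag{14}$$

**Step 3: The size of the penalty.** Since $V^*(s)\ge\gamma\mathcal MV^*(s,a)$, we have $\mathcal MV^*-V^*\le1$. Lemma 1 with $f=0$ and $f'=V^*$ gives
$$\mathbb E\{V^*(S')-V^*(S)\}^2\le H(8+5\zeta H).$$
Since $0\le V^*-Q^*\le H$ and $b\ge c_1$,
$$\sum_a\mathbb E\{V^*(S)-Q^*(S,a)\}^2\le\frac H{c_1}\mathbb E\{V^*(S)-\gamma V^*(S')\}\le\frac H{c_1}(1+\zeta H).$$
Finally,
$$|\gamma V^*(S')-Q^*(S,a)|\le1+|V^*(S')-V^*(S)|+V^*(S)-Q^*(S,a).$$
Thus $\mathbb EF_{Q^*}^2=O(H(1+\zeta H))$.

**Step 4: Regret.** For every policy $\pi$, telescoping gives
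$$V(\pi)-\mathbb E_{p_e}V_{\widehat Q}=H\,\mathbb E_{p^\pi}(\mathcal T\widehat Q-V_{\widehat Q})\le H\,\mathbb E_{p^\pi}(\mathcal T\widehat Q-\widehat Q),$$
with equality for $\pi=\pi_{\widehat Q}$. Apply this to $\pi_{Q^*}$ and $\pi_{\widehat Q}$, whose density ratios both lie in $\Omega$. By (14), the regret is at most $4H\operatorname{pen}(Q^*)$. Steps 2 and 3 give the stated bound. $\square$
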